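# The Price of Unforeseen Changes in Discounted Stochastic Games

Claude

*Autonomous unpublished manuscript*

**Abstract.** A player of a zero-sum stochastic game often plans with a model that is wrong in a few unidentified places. Entropy regularization has been proposed as a protection that needs no uncertainty set. We determine how much protection is possible. Consider a finite discounted game with payoffs in $[0,1]$, $n$ state-action entries and effective horizon $H$, in which $k$ unknown entries are changed arbitrarily. For fixed $k$ and $\varepsilon$, we construct from the nominal model alone a list of $O(n^k\log^{k-1}H)$ stationary strategies, one of which is $\varepsilon$-optimal whatever the changes are. Drawing one member before play guarantees a payoff of order $1/(n^k\log^{k-1}H)$ in every changed game of value at least $1/2$. For $n\ge 8k^2$ and $H\ge n^{4k}$, we prove that this is the best worst-case guarantee among all history-dependent strategies, up to a factor $k^{O(k)}$. In contrast, for $H\ge n$ there are deterministic games in which one wall leaves the value at least $6/7$ but reduces the guarantee of any given Markovian strategy to $2^{-\Omega(n)}$. This includes the entropy-regularized equilibrium strategies.

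## I. Introduction

In a two-player zero-sum stochastic game [2], the players repeatedly choose actions at the same time, and these actions determine a payoff and the law of the next state. Optimal strategies are computed from a model of the payoffs and transitions. If the model overlooks a single obstacle, such a strategy can earn nothing in a game that is still easy to win.

Savas, Ahmadi, Tanaka and Topcu [1] introduced entropy-regularized stochastic games to address this problem when no uncertainty set is available. Each player is rewarded for the causal entropy of its strategy. They prove that the regularized discounted game has a value and stationary equilibrium strategies. Their evidence for robustness is an experiment: they add an unforeseen wall to a pursuit game and record the probability of winning. This leaves two questions. How much can a player guarantee after unforeseen changes? And does regularization achieve it?

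In this paper, we answer both questions in the worst case over games of a given size. We assume only that few entries of the model are wrong. Their locations, payoffs and transition laws are arbitrary, and the opponent knows them. Write $n$ for the number of entries, $k$ for the number of changes, and $H=1/(1-\gamma)$ for the effective horizon.

1. The changed games form a continuum, but for fixed $k$ and $\varepsilon$ a list of $O(n^k\log^{k-1}H)$ stationary strategies contains an $\varepsilon$-optimal strategy for each of them. A random member is obtained by solving one game of the nominal size (Theorem 1).
2. For $n\ge8k^2$ and $H\ge n^{4k}$, drawing one member is worst-case optimal up to a factor $k^{O(k)}$, even among strategies that learn during play. Thus both exponents $k$ and $k-1$ are exact. In particular, a guarantee independent of the horizon is possible for one change and impossible for two (Theorem 2).
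3. Markovian strategies can be exponentially worse when $H\ge n$. More generally, for fixed $k$ and $c>0$, strategies with $n^{k-c}$ memory states cannot guarantee an inverse polynomial in $n$ (Theorem 3).

Randomization therefore does protect the player, but the outcome must be drawn once and remembered. The stationarity established in [1] is what prevents regularized equilibria from offering this protection.

The list is built by guessing the continuation values of the changed entries. Ordinary rounding of these values requires precision $\varepsilon/H$, because the error can be incurred at every stage. We instead bend the whole value scale by a convex function. Jensen's inequality shows that the resulting errors do not accumulate, and there is enough freedom to move the gaps between the $k$ values onto a geometric grid.

**Related work.** Robust stochastic games [3] optimize the worst payoff over a given uncertainty set, and [6] bounds the number of deviations from a nominal model. We instead ask for a guarantee in every changed game that can still be won. The papers [4], [5] relate regularization to robust control for particular uncertainty sets tied to the regularizer. They give no such guarantee. Memory is known to help when the environment is uncertain [7], [8]. Theorem 3 quantifies how much is needed for $k$ changes. Small families of subgraphs that handle any $k$ edge failures are used for shortest paths [10], but there the family of failures is finite and there is no opponent. We know of no earlier bounds of the above type for stochastic games.

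Several ingredients have precedents. Sampling a model and following its optimal strategy is the idea of posterior sampling [9]. Making a state absorbing with a value guessed from a grid is used in [11], and guessing the order of a few values is used in [12]. Relative precision underlies the horizon-free estimates of [13], [14], where probabilities, rather than value gaps, are perturbed. The central state of our lower bound is a cyclic variant of the hide-or-run game [15].

## II. Background

**Notation:** We write $\log$ for the natural logarithm and $\operatorname{val}A$ for the value of the matrix game $A$, in which the row player maximizes. Inequalities between vectors are coordinate-wise, and $\|\cdot\|$ is the maximum norm.

### A. Two-Player Stochastic Games

A game $\Gamma$ has a finite state set $\mathcal X$, an initial state $x_1$, and finite action sets $\mathcal U(x)$ and $\mathcal W(x)$ for players 1 and 2. An *entry* is a triple $z=(x,u,w)$ with $u\in\mathcal U(x)$ and $w\in\mathcal W(x)$. It carries a payoff $\mathcal R(z)\in[0,1]$ and a transition law $\mathcal P(\cdot|z)$. The set of entries is $\mathcal Z$. The discount factor is $\gamma=1-1/H$, where $H\ge2$.

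Both players observe all past states and actions, and a strategy assigns a mixed action to each history. Lotteries over strategies and strategies with private memory are equivalent to strategies of this form, by Kuhn's theorem [16]. The equivalence does not depend on the transition law. The *guarantee* of a strategy $\sigma$ of player 1 from $x$ is

$$G_\Gamma(\sigma,x)=\inf_\tau\ \mathbb E^{\sigma,\tau}_x\Big[(1-\gamma)\sum_{t\ge1}\gamma^{t-1}\mathcal R(X_t,U_t,W_t)\Big].$$

The value is $V(x)=\sup_\sigma G_\Gamma(\sigma,x)\in[0,1]$. When no state is mentioned, we mean $x_1$.

For $g\in\mathbb R^{\mathcal X}$, let

$$(Bg)(z)=(1-\gamma)\mathcal R(z)+\gamma\sum_{x'}\mathcal P(x'|z)g(x').$$

By [2], $V$ is the unique solution of $V(x)=\operatorname{val}(BV)(x,\cdot,\cdot)$, and optimal mixed actions of these matrix games form optimal stationary strategies.

We use the following verification argument. Suppose that a stationary $\sigma$ and a number $\eta\ge0$ satisfy

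$$\sum_u\sigma(u|x)(Bg)(x,u,w)\ge g(x)-\eta\quad\text{for all }x,w.\tag{1}$$

Then $G_\Gamma(\sigma,x)\ge g(x)-\eta H$ for all $x$. To see this, apply (1) at stage $t$, multiply by $\gamma^{t-1}$, take expectations and sum over $t$.

### B. Memory and Entropy Regularization

A strategy has *$s$ memory states* if it operates as follows. It keeps a private variable $\mu_t\in\{1,\dots,s\}$, with $\mu_1$ drawn from a fixed law. It draws $u_t$ from a law depending on $(t,x_t,\mu_t)$. It then draws $\mu_{t+1}$ from a law depending on $(t,x_t,\mu_t,u_t,w_t,x_{t+1})$. Markovian strategies are the case $s=1$. A lottery over $s$ stationary strategies has $s$ memory states.

The regularized game of [1] adds to the payoff the discounted causal entropy of player 1, weighted by $1/\beta_1$, and subtracts that of player 2, weighted by $1/\beta_2$. For $\beta_1,\beta_2\in(0,\infty)$, the equilibrium strategies constructed there are stationary. At each state they form the unique equilibrium of a regularized one-shot game [1, Section IV].

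## III. Problem Statement

Player 1 knows a nominal game $\Gamma$, but the game actually played is $\Gamma'$. We call $\Gamma'$ a *$k$-modification* of $\Gamma$ if it is obtained by replacing the payoffs and transition laws of at most $k$ entries. The new payoffs lie in $[0,1]$, and the replacements are otherwise arbitrary. They may even lead to a finite set of new states, provided that player 1 has a single action at each new state. The discount factor and the initial state are unchanged. We write $V'$ for the value function of $\Gamma'$.

One change can make the game hopeless, so it is not useful to maximize the worst payoff over all modifications. We ask instead for a strategy that does well whenever doing well is possible.

**Problem 1:** Using only $\Gamma$, construct a short list of strategies that contains an $\varepsilon$-optimal strategy for every $k$-modification.

To measure what a single strategy can achieve, define

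$$\rho(n,H,k)=\inf_\Gamma\ \sup_\sigma\ \inf_{\Gamma'}\ G_{\Gamma'}(\sigma,x_1).$$

Here $\Gamma$ ranges over games with at most $n$ entries and horizon $H$. The strategy $\sigma$ may depend on $\Gamma$ and on the history. The game $\Gamma'$ ranges over the $k$-modifications of $\Gamma$ with $V'(x_1)\ge1/2$.

**Problem 2:** Determine the order of $\rho(n,H,k)$, and decide whether entropy-regularized equilibrium strategies attain it.

## IV. Optimal Guarantees and the Computation of Robust Strategies

### A. One List for All Modifications

For $F\subseteq\mathcal Z$ and $q\in\mathbb R^F$, consider the *surrogate game* in which playing an entry $z\in F$ ends the play with continuation value $q(z)$. Formally, let $B_qg$ equal $q$ on $F$ and $Bg$ on $\mathcal Z\setminus F$, and put

$$\Psi_q(g)(x)=\operatorname{val}(B_qg)(x,\cdot,\cdot).$$

The operator $\Psi_q$ is a monotone $\gamma$-contraction. Let $V_q$ be its fixed point, and let $\sigma_q(\cdot|x)$ be any optimal mixed action in $(B_qV_q)(x,\cdot,\cdot)$. For $q,\tilde q\in\mathbb R^F$ we have $\|V_q-V_{\tilde q}\|\le\max\{\|q-\tilde q\|,\gamma\|V_q-V_{\tilde q}\|\}$, and hence

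$$\|V_q-V_{\tilde q}\|\le\|q-\tilde q\|.\tag{2}$$

The first proposition shows that it suffices to guess a convex distortion of the true continuation values.

**Proposition 1.** *Let $\Gamma'$ be a modification whose changed entries lie in $F$. Let $B'$ be its operator and $Q'=B'V'$. Let $\varphi:[0,1]\to\mathbb R$ be convex and nondecreasing, with $\varphi(t)\le t$ for all $t$. If $|q(z)-\varphi(Q'(z))|\le\delta$ for all $z\in F$, then for every state $x$,*

$$G_{\Gamma'}(\sigma_q,x)\ge\varphi(V'(x))-3\delta H.$$

**Proof:** Put $f=\varphi\circ V'$. Each $Q'(z)$ is a convex combination of a payoff and values of $V'$. Jensen's inequality and $\varphi(t)\le t$ give

$$\varphi(Q'(z))\le(B'f)(z)\quad\text{for every entry }z\text{ of }\Gamma'.\tag{3}$$

Now take an optimal mixed action of $Q'(x,\cdot,\cdot)$. Applying monotonicity and Jensen's inequality to each column gives

$$f(x)\le\operatorname{val}\varphi(Q'(x,\cdot,\cdot)).\tag{4}$$

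Let $q^\star$ be the restriction of $\varphi\circ Q'$ to $F$. The operators $B'$ and $B$ agree on $\mathcal Z\setminus F$, so (3) and (4) yield $f\le\Psi_{q^\star}(f)$ on $\mathcal X$. Iterating $\Psi_{q^\star}$ and using (2), we get $f\le V_{q^\star}\le V_q+\delta$ on $\mathcal X$.

Define $g=V_q$ on $\mathcal X$ and $g=f-\delta$ on the new states. Then $g\ge f-\delta$ everywhere, so by (3),

$$B'g\ge\varphi\circ Q'-\delta.\tag{5}$$

On $F$, (5) gives $B'g\ge q-2\delta$. On $\mathcal Z\setminus F$, we have $B'g=BV_q$. Thus $B'g\ge B_qV_q-2\delta$ on $\mathcal Z$. By the choice of $\sigma_q$, condition (1) holds in $\Gamma'$ with $\eta=2\delta$ at every $x\in\mathcal X$.

At a new state $x$, player 1 has one action $u$, so $Q'(x,u,w)\ge V'(x)$ for every $w$. There (5) gives (1) directly. We conclude that $\sigma_q$ guarantees $g-2\delta H\ge f-3\delta H$. $\square$

Fix $k\ge1$ and $\varepsilon\in(0,1)$, and put $\theta=e^{-\varepsilon/(4k)}$ and $\delta=\varepsilon/(6H)$. Let $\mathcal Q_k$ be the set of vectors $q\in\mathbb R^k$ such that

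- $q_1$ is a multiple of $\varepsilon/4$ in $[0,1]$;
- each gap $q_{i+1}-q_i$ is either $0$ or an integer power of $\theta$ in $[\delta/k,1]$.

There are at most $1+4/\varepsilon$ choices for $q_1$, and at most $2+(4k/\varepsilon)\log(k/\delta)$ choices for each gap. Therefore

$$|\mathcal Q_k|\le K_k:=\frac5\varepsilon\Big(\frac{6k}{\varepsilon}\log\frac{6kH}{\varepsilon}\Big)^{k-1}.\tag{6}$$

**Proposition 2.** *For all $0\le t_1\le\dots\le t_k\le1$, there are $q\in\mathcal Q_k$ and a convex nondecreasing $\varphi$ such that $t-\varepsilon/2\le\varphi(t)\le t$ on $[0,1]$ and $|q_i-\varphi(t_i)|\le\delta$ for all $i$.*

**Proof:** See Appendix A. $\square$

Algorithm 1 samples from the resulting strategies. It does not need to know the number of changes. The parameter $\alpha$ is the fraction of the nominal value that the player is willing to give up.

> **Algorithm 1:** Strategy computation under unforeseen changes
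>
> **Input:** a game $\Gamma$ with $n$ entries, and $\varepsilon,\alpha\in(0,1)$.
>
> 1. Draw an integer $k\ge0$, with probability $1-\alpha$ for $k=0$ and $\alpha2^{-k}$ for each $k\ge1$.
> 2. If $k=0$ or $k>n$, return an optimal stationary strategy of $\Gamma$.
> 3. Draw an ordered tuple $(z_1,\dots,z_k)$ of distinct entries and a vector $q\in\mathcal Q_k$, uniformly and independently.
> 4. Solve the surrogate game with $q(z_i)=q_i$.
> 5. Return $\sigma_q$, to be followed for the entire play.

**Theorem 1.** *Let $\Gamma$ have $n$ entries, let $1\le k\le n$, and let $\varepsilon\in(0,1)$. There is a list of at most $n^kK_k$ stationary strategies, depending only on $\Gamma$, $k$ and $\varepsilon$, such that for every $k$-modification $\Gamma'$ some member $\sigma$ satisfies*

$$G_{\Gamma'}(\sigma,x)\ge V'(x)-\varepsilon\quad\text{for all }x.$$

*The lottery of Algorithm 1 guarantees $(1-\alpha)V(x)$ in $\Gamma$. Simultaneously for all such $k$ and $\Gamma'$, it guarantees*

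$$\frac{\alpha\,(V'(x)-\varepsilon)}{(2n)^kK_k}$$

*in $\Gamma'$, even if player 2 observes the draw.*

**Proof:** The list consists of the strategies $\sigma_q$ for all choices in step 3. Given $\Gamma'$, take $k$ distinct entries that include the changed ones, and order them so that $t_i=Q'(z_i)$ is nondecreasing. Take $q$ and $\varphi$ from Proposition 2. By Proposition 1, $\sigma_q$ guarantees $V'-\varepsilon/2-3\delta H=V'-\varepsilon$.

The algorithm makes this choice with probability at least $\alpha2^{-k}/(n^kK_k)$. It returns a nominal optimal strategy with probability at least $1-\alpha$. Both guarantees follow because payoffs are nonnegative. $\square$

**Remark:** If the $k$ suspect entries are known, the list has at most $k!\,K_k$ members, whatever the size of the game. If their true data are later revealed and no states are added, a good member can be selected without solving another game. Keep the vectors $q$ with $q\le B'V_q+2\delta$ on $F$. Each guarantees $V_q-2\delta H$ by (1), and the vector used in the proof is among them. Hence the one with the largest $V_q(x_1)$ is $\varepsilon$-optimal from $x_1$.

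### B. Optimality Among All Strategies

Algorithm 1 never revises its guess. One might hope to do better by learning during play, or at least to remove the dependence on the horizon. In the worst case, neither is possible.

**Theorem 2.** *For all $k\ge1$, $n\ge8k^2$ and $H\ge n^{4k}$,*

$$\frac{(80k)^{-k}}{n^k(\log H)^{k-1}}\ \le\ \rho(n,H,k)\ \le\ \frac{(32k^3)^{k}}{n^k(\log H)^{k-1}}.$$

*The upper bound holds even for modifications that add no states and change no payoffs.*

**Proof:** For the lower bound, draw uniformly from the list of Theorem 1 with $\varepsilon=1/4$. If the game has fewer than $k$ entries, use its number of entries in place of $k$. The guarantee is at least $1/(4n^kK_k)$. Since $H\ge24k$, (6) gives $4K_k\le80(48k\log H)^{k-1}$, which proves the claim. For the upper bound, see Appendix A. $\square$

A list of $M$ strategies that solves Problem 1 with $\varepsilon=1/4$ yields a lottery with guarantee $1/(4M)$. Hence, for this $\varepsilon$ and in the range of Theorem 2, the length of our list is also optimal up to $k^{O(k)}$. This remains true if the members may be history-dependent.

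### C. Markovian and Finite-Memory Strategies

We now restrict the changes to the kind tested in [1]. Placing a *wall* at an entry means that this entry leaves the state unchanged.

**Theorem 3.** *Let $k,s\ge1$ be integers, and let $H\ge n\ge28ks^{1/k}$. There is a deterministic game with at most $n$ entries, at most two actions per player at each state, and value at least $6/7$, with the following property. For every strategy $\sigma$ with $s$ memory states, one can place $k$ walls so that the resulting game $\Gamma'$ satisfies*

$$V'(x_1)\ge\frac67\qquad\text{and}\qquad G_{\Gamma'}(\sigma,x_1)\le2^{-\lfloor n/(28ks^{1/k})\rfloor}.$$

**Proof:** See Appendix A. $\square$

For $k=s=1$, a Markovian strategy guarantees at most $2^{-\lfloor n/28\rfloor}$ in the worst case, whereas a lottery over the list guarantees $\Omega(1/n)$. This applies to every regularization scheme that returns a Markovian strategy.

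For causal entropy, tuning the parameters does not help, even with hindsight. When $k=s=1$, the nominal game in the proof is invariant under exchanging the two actions of both players. By uniqueness of the one-shot equilibria, the regularized strategy is uniform for all finite $\beta_1,\beta_2$. The same holds if actions are duplicated so that all states share the same action sets, as in [1]. A wall then blocks all copies of one entry.

Theorems 1 and 3 also locate the memory threshold. Fix $k$ and let $H\ge n$ be polynomial in $n$. Then $O(n^k\log^{k-1}n)$ memory states suffice for an inverse-polynomial guarantee, while $n^{k-c}$ memory states allow only $\exp(-\Omega(n^{c/k}))$.

## V. A Numerical Example

The difference between the two kinds of randomization is visible even without an opponent. Take a start state, an absorbing goal with payoff 1, and an absorbing pit. All other payoffs are 0. At the start, each of two actions reaches the goal with probability $p=0.01$ and otherwise leaves the state unchanged. Let $\gamma=0.999$. Every strategy earns

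$$V=\frac{\gamma p}{1-\gamma(1-p)}\approx0.909.$$

In the true environment, one of the two actions leads to the pit. The value is still $V$. By symmetry, the regularized strategy mixes the two actions equally at every stage, for every finite $\beta_1$. It earns

$$\frac{\gamma p/2}{1-\gamma(1-p)/2}\approx0.0099.$$

A player that tosses one coin and then repeats the chosen action earns $V/2\approx0.455$, and loses nothing in the nominal environment. Algorithm 1 with $\varepsilon=1/4$ behaves in this way, conditionally on drawing $k=1$ and an entry of the start state. It always uses the drawn action if $q_1>V$, and always avoids it if $q_1<V$.

## VI. Conclusions and Future Work

We studied discounted stochastic games in which $k$ unknown entries of the model are arbitrarily wrong. For $n\ge8k^2$ and $H\ge n^{4k}$, the best worst-case guarantee over changed games of value at least $1/2$ is $1/(n^k\log^{k-1}H)$, up to a factor $k^{O(k)}$. It is attained by solving one randomly drawn surrogate game. Markovian strategies, including entropy-regularized equilibrium strategies, can be exponentially worse.

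These are worst-case statements, and regularization can still help in particular environments, as it does in the experiment of [1]. We have not addressed the computation of the best guarantee for a given nominal game. The exact logarithmic factor for $H<n^{4k}$ and the corresponding problem for $N$-stage games also remain open.

## Appendix A

**Proof of Proposition 2:** For $1\le i<k$, choose $c_i\in(\theta^{k-i},\theta^{k-i-1}]$ such that $c_i(t_{i+1}-t_i)$ is zero or an integer power of $\theta$. This is possible because the endpoints of the interval have ratio $\theta$. Put $c_0=\theta^{k-1}$ and $c_k=1$. Then

$$1-\varepsilon/4\le c_0\le c_1\le\dots\le c_k=1.$$

Set $t_0=0$ and $t_{k+1}=1$. Let $\varphi_0$ be the continuous function with $\varphi_0(0)=0$ and slope $c_i$ on $[t_i,t_{i+1}]$. It is convex and increasing, and $(1-\varepsilon/4)t\le\varphi_0(t)\le t$.

Obtain $\varphi$ by subtracting the constant in $[0,\varepsilon/4)$ that rounds $\varphi_0(t_1)$ down to a multiple of $\varepsilon/4$. Then $t-\varepsilon/2\le\varphi(t)\le t$.

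Put $q_1=\varphi(t_1)$. Let $q_{i+1}-q_i$ equal $c_i(t_{i+1}-t_i)$ if this number is at least $\delta/k$, and $0$ otherwise. Then $q\in\mathcal Q_k$. The discarded gaps sum to less than $\delta$, so $|q_i-\varphi(t_i)|\le\delta$. $\square$

**Proof of the upper bound in Theorem 2:** The games below have an absorbing goal with payoff 1 and an absorbing pit, each with one entry. All other payoffs are 0. The expected payoff is therefore at most the probability of reaching the goal.

For $k=1$, let player 1 choose among $n-2$ doors, all of which lead to the pit. Redirecting one door to the goal gives value $\gamma\ge1/2$. Every strategy chooses some door with probability at most $1/(n-2)\le32/n$. From now on, let $k\ge2$.

*Step 1: the nominal game.* Put

$$D=\Big\lfloor\frac{\log_2H}4\Big\rfloor,\qquad\kappa=\frac{8k2^D}H,\qquad\kappa'=2^D\kappa,\qquad m=\Big\lfloor\frac{n-2k^2-2}k\Big\rfloor.$$

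The assumptions give $\kappa\le\kappa'\le8k/\sqrt H\le1$ and $m\ge n/(2k)$.

Besides the goal and the pit, there are an initial state, called the hub, and $k$ rooms. In each room, player 2 has one action and player 1 chooses one of $m$ doors, all leading to the pit.

At the hub, player 1 has actions $1,\dots,k$, read modulo $k$. Player 2 has actions $1,\dots,k$ and $1',\dots,k'$. The transitions are as follows:

- $(l,l)$ leads to room $l$;
- $(l+1,l)$ leads to the goal with probability $\kappa$, and otherwise to the hub;
- $(u,l')$, for any $u$, leads to the goal with probability $\kappa'$, and otherwise to room $l$;
- every other pair leads to the hub.

The game has $2k^2+km+2\le n$ entries.

*Step 2: the modifications.* Take $d\in\{1,\dots,m\}^k$ and $i\in\{0,\dots,D\}^k$ with $i_1=0$. Put $j_l=i_{l+1}-i_l$ cyclically, so that $\sum_lj_l=0$. In $\Gamma_{d,i}$, door $d_l$ of room $l$ leads to the pit with probability

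$$\pi_l=\kappa2^{j_l-1}\le\kappa'/2,$$

and otherwise to the hub. This defines $m^k(D+1)^{k-1}$ modifications of $k$ entries.

Each has value at least $1/2$. Let player 1 use door $d_l$ in room $l$, and play $l$ at the hub with probability $p_l\propto2^{i_l}$. Then $p_l\ge2^{-D}/k$. Fix an action of player 2 at the hub. Let $a$ be the probability of moving to the goal, and $b$ the probability of moving to a room and from there directly to the pit.

For action $l$, we have $a=\kappa p_{l+1}$ and $b=p_l\pi_l=a/2$. For action $l'$, we have $a=\kappa'$ and $b\le a/2$. In both cases $a\ge8/H$.

Let $g$ equal $1$ at the goal, $0$ at the pit, $1/2$ at the hub, and $\gamma(1-\pi_l)/2$ in room $l$. Condition (1) with $\eta=0$ holds with equality outside the hub. At the hub, its left side is at least

$$\gamma^2\Big(a+\frac{1-a-b}2\Big)\ge\frac12+\frac a4-\frac2H\ge\frac12.$$

This proves the claim.

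*Step 3: one opponent for all modifications.* Fix any strategy $\sigma$. We define a strategy $\tau$ that does not depend on $(d,i)$. At the first $k$ visits to the hub, it plays $1',\dots,k'$. At a later visit, let $p$ now denote the mixed action that $\sigma$ prescribes after the current history.

- If $p_{l+1}=0$ for some $l$, then $\tau$ plays such an $l$. The goal is not reached at this stage.
- Otherwise $\tau$ plays $l$ with probability $Y/p_{l+1}$, where $Y$ is the normalizing constant. The play then moves to the goal with probability $k\kappa Y$, and to room $l$ with probability $Yp_l/p_{l+1}$.

Let $\mathbb P_0$ be the law of play under $(\sigma,\tau)$ in the auxiliary game in which every door leads back to the hub. Let $N_l$ be the number of visits to room $l$ so far. If the goal is not reached from the first $k$ hub visits, then $N_l\ge1$ for all $l$ from then on. Define the potential

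$$\psi=(N_1\cdots N_k)^{1/k}.$$

A further visit to room $l$ multiplies $\psi$ by at most 2. It increases $\psi$ by at least $\psi\log(1+1/N_l)/k\ge\psi/(2kN_l)$. In the second case above, the arithmetic-geometric mean inequality shows that the expected increase is at least

$$\frac{Y\psi}2\cdot\frac1k\sum_l\frac{p_l}{p_{l+1}N_l}\ \ge\ \frac Y2.$$

Thus, at every hub visit after the first $k$, the conditional probability of moving to the goal is at most $2k\kappa$ times the conditional expected increase of $\psi$.

Let $E$ be the event that the goal is reached from one of these later visits. On $E$, evaluate $\psi$ and the $N_l$ at the time of arrival. Sum the preceding inequality over the visits at which $\psi\le t$. The increases of $\psi$ at these visits total at most $2t$, so

$$\mathbb P_0(E,\ \psi\le t)\le4k\kappa t\quad\text{for all }t>0.$$

Consequently, for every $c>0$,

$$\mathbb E_0\big[\mathbf 1_Ee^{-c\psi}\big]=\int_0^\infty ce^{-ct}\,\mathbb P_0(E,\ \psi\le t)\,dt\le\frac{4k\kappa}c.\tag{7}$$

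*Step 4: averaging.* Consider a history in $E$ that ends on arrival at the goal. In $\Gamma_{d,i}$ it has probability zero unless it uses only door $d_l$ in each room $l$. Every room has been visited, so this holds for at most one $d$. For that $d$, its probability is its $\mathbb P_0$-probability multiplied by $\prod_l(1-\pi_l)^{N_l}$.

The first $k$ hub visits lead to the goal with probability at most $k\kappa'$. Hence the probability of reaching the goal, averaged over $(d,i)$, is at most

$$k\kappa'+\frac1{m^k(D+1)^{k-1}}\,\mathbb E_0\Big[\mathbf 1_E\sum_i\exp\Big(-\sum_l\pi_lN_l\Big)\Big].\tag{8}$$

Fix the counts $N_l$ and put $\xi_l=j_l+\log_2(N_l/\psi)$. Then $\sum_l\xi_l=0$ and $\pi_lN_l=\kappa\psi2^{\xi_l-1}$. Group the vectors $i$ according to $r=\lfloor\max_l\xi_l\rfloor\ge0$. A vector in group $r$ contributes at most $\exp(-\kappa2^{r-1}\psi)$.

In group $r$, each $\xi_l$ lies in the open interval $(-(k-1)(r+1),\,r+1)$. This leaves at most $k(r+1)$ possibilities for the integer $j_l$. Since $j_1,\dots,j_{k-1}$ determine $i$, the group has at most $(k(r+1))^{k-1}$ members. By (7), the expectation in (8) is at most

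$$\sum_{r\ge0}(k(r+1))^{k-1}\,8k\,2^{-r}\le8k^k(k-1)!\,2^k\le8(2k^2)^k.$$

Here we used $(r+1)^{k-1}\le(k-1)!\binom{r+k-1}{k-1}$ and $\sum_r\binom{r+k-1}{k-1}2^{-r}=2^k$.

Write $A=n^k(\log H)^{k-1}$. Since $m\ge n/(2k)$ and $D+1\ge(\log H)/4$, the second term of (8) is at most $2(16k^3)^k/A$.

For the first term, $H^{1/4}\ge n^k$ by assumption, and $H^{1/4}\ge((\log H)/(4k))^{k-1}$ by the exponential series. Therefore

$$k\kappa'\le\frac{8k^2}{\sqrt H}\le\frac{8k^2(4k)^{k-1}}A\le\frac{(16k^3)^k}A.$$

Some $\Gamma_{d,i}$ thus holds $\sigma$ to at most $3(16k^3)^k/A\le(32k^3)^k/A$. $\square$

**Proof of Theorem 3:** Let $h$ be the least positive integer with $2^{hk}\ge2s$. Then $2^h\le4s^{1/k}$. Put $L=\lfloor n/(28ks^{1/k})\rfloor\ge1$.

*Step 1: the nominal game.* There is an absorbing goal with payoff 1, and all other payoffs are 0. The *main states* are the triples $(r,l,\omega)$, where $1\le r\le L$ is a round, $1\le l\le k$, and $\omega$ is a binary string of length less than $h$. The *side states* are the pairs $(l,\omega)$ with $1\le|\omega|\le h$. The play starts at $(1,1,\emptyset)$.

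At $(r,l,\omega)$, the players choose bits $u$ and $w$.

- If $u\ne w$, the play moves to the side state $(l,\omega w)$.
- If $u=w$ and $|\omega w|<h$, it moves to $(r,l,\omega w)$.
- If $u=w$ and $|\omega w|=h$, it moves to the next pair $(r,l)$ in lexicographic order, with the empty string. After the last pair, it moves to the goal.

At a side state with $|\omega|<h$, only player 2 has a choice, and it appends a bit to $\omega$. A side state with $|\omega|=h$ has a single entry, which leads to the goal.

There are at most $4kL(2^h-1)+3k2^h+1\le7kL2^h\le n$ entries. Every play reaches the goal within $kLh+1\le n/7$ transitions. The value is therefore at least $1-n/(7H)\ge6/7$.

*Step 2: the walls.* For $y=(y_1,\dots,y_k)\in(\{0,1\}^h)^k$, let $\Gamma_y$ have walls at the $k$ side states $(l,y_l)$.

Suppose that player 1 spells $y_1,\dots,y_k$ in every round. A mismatch then leads to a side state whose string is not a prefix of $y_l$, so no wall is met. Thus $\Gamma_y$ has value at least $6/7$.

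Now suppose that player 2 always plays the next bit of $y_l$, at both main and side states. Any mismatch then leads to a wall. The goal is reached only if player 1 spells $y$ in all $L$ rounds.

*Step 3: counting memory states.* Round $r$ starts at a state and a stage that do not depend on $y$. Let $p_{r,\mu}(y)$ be the probability that $\sigma$, starting this round with memory $\mu$, spells $y$ against the opponent that spells $y$.

The function $p_{r,\mu}$ is the law of the bits that $\sigma$ produces in a simulated round in which it is always told that $w=u$. Hence $\sum_yp_{r,\mu}(y)=1$.

Conditioning on the memory at the start of each round gives

$$G_{\Gamma_y}(\sigma,x_1)\le\prod_{r=1}^L\ \sum_{\mu=1}^sp_{r,\mu}(y).$$

Each factor has arithmetic mean $s2^{-hk}\le1/2$ over $y$, so its geometric mean is at most $1/2$. The product therefore has geometric mean at most $2^{-L}$, and some $y$ satisfies $G_{\Gamma_y}(\sigma,x_1)\le2^{-L}$. $\square$
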